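# The Optimal Trade-off between Rounds and Uploads in Non-Convex Federated Learning with Arbitrary Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The PPBC framework guarantees convergence of non-convex federated learning under almost any client selection strategy, at the cost of periodically collecting a vector from every device. We replace its main theorem by a bound that is optimal up to constants. Under weaker assumptions, and still for arbitrary strategies, we reduce the upload bound by a factor of order at least $M/C$, where $C$ of the $M$ devices upload per round. We then determine the whole trade-off between rounds and uploads for heavy-tailed noise and for gradient dissimilarity with only a first or fractional moment. The lower bound allows local steps, unlimited messages and a selection rule that sees the entire problem. Under heavy tails the answer contains a negative power of $\log M$, which we attain with a new aggregation rule. In this regime, data-independent selection can be polynomially slower.

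## 1 Introduction

In federated learning, $M$ devices connected to a server solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big].$$

Broadcasting is cheap compared with sending a vector to the server. We therefore count *rounds*, in each of which every device may compute one stochastic gradient, and *uploads*. For a target gradient norm $\varepsilon$, write

$$\mathcal K=L\Delta/\varepsilon^2\ge1,\qquad B=\delta_1+\delta_2/\varepsilon^2 .$$

Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\delta_1,\delta_2$ measure heterogeneity. The noise level is $\sigma$.

### 1.1 Client Sampling

**Oblivious Strategies.** With bounded variance, SGD on $C$ uniformly sampled devices takes $O(\mathcal K(1+(B+\sigma^2/\varepsilon^2)/C))$ rounds. Collecting a batch from every device takes $O(\mathcal K(M/C+\sigma^2/(M\varepsilon^2)))$ rounds. If each $f_m$ is smooth, control variates remove $B$ at the price of a power of $M$ (Karimireddy et al., 2020; Cheng et al., 2024).

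**Data-Based Strategies.** Cho et al. (2022) select devices by local loss. Closest to us, Chen et al. (2022) let all devices compute and sample the uploads according to their norms. Their analysis assumes second moments of both noise and dissimilarity, and its worst case equals that of uniform sampling.

### 1.2 Heavy Tails and Lower Bounds

**Heavy-Tailed Noise.** If the noise has only a moment of order $\nu\in(1,2]$, the sample complexity is of order $\mathcal K(1+(\sigma/\varepsilon)^{\nu/(\nu-1)})$ (Zhang et al., 2020; Liu and Zhou, 2025; Hübler et al., 2025). Extensions cover decentralized networks (Wang et al., 2026) and partial participation (Zhao and Liu, 2026).

**Hard Instances.** Non-convex lower bounds use chains of hidden directions (Carmon et al., 2020). Arjevani et al. (2023) reveal each direction only rarely. Peng et al. (2026) spread it weakly over the components of a finite sum. For parallel devices, one must control the luckiest device (Woodworth et al., 2021; Novoselov et al., 2026). We use all of these ideas.

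### 1.3 Unification of Sampling Strategies

Wang and Ji (2022) analyze federated averaging under arbitrary participation. The PPBC paper (Anonymous) lets silent devices accumulate corrections, all of which are collected after each epoch. Its main result (Theorem 3.2 and Corollary 3.3 there) gives, for any strategy,

$$O\Big(\alpha\frac{M^2}{C}\,\mathcal K\Big(1+B+\frac{\sigma^2}{M\varepsilon^2}\Big)\Big)\tag{1}$$

uploads, where $\alpha\in[1,M]$ controls the client weights. The summand $1$ comes from its stepsize condition.

### 1.4 Our Contribution

- **A sharp form of the PPBC theorem.** For arbitrary strategies, and with only a first moment of dissimilarity, we replace (1) by
$$O\Big(\mathcal K\Big(C+\min\{M,B\}+\frac{\sigma\sqrt C}{\varepsilon}+\frac{C\sigma^2}{M\varepsilon^2}\Big)\Big).\tag{2}$$
- **The whole trade-off.** For heavy-tailed noise and fractional moments of dissimilarity, we find the number of uploads needed for each number of rounds, with no logarithmic gap.
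- **Optimality over all strategies.** The matching lower bound holds even for omniscient selection.
- **Separation.** Under the weaker assumptions, no method with a data-independent schedule attains our rates in general.

## 2 Setup

All $f_m$ are differentiable. As for PPBC, only their average must be smooth.

**Assumption 2.1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.2.** The starting point $x^0=0$ satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 2.3.** For some $\tau\in(0,1]$ and all $x$,
$$\Big(\frac1M\sum_{m}\|\nabla f_m(x)-\nabla f(x)\|^\tau\Big)^{2/\tau}\le\delta_1\|\nabla f(x)\|^2+\delta_2 .$$

PPBC assumes this inequality with exponent $2$, which implies it for every $\tau\le 1$.

**Assumption 2.4.** Each oracle call uses a fresh independent sample $\xi$. For some $\nu\in(1,2]$,
$$\mathbb E\nabla f_m(x,\xi)=\nabla f_m(x),\qquad \mathbb E\|\nabla f_m(x,\xi)-\nabla f_m(x)\|^\nu\le\sigma^\nu .$$

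PPBC assumes $\nu=2$. Optimality will refer to the following class of methods.

**Definition 2.5.** A *protocol* has a shared random seed and a public board. Each round $t=1,\dots,R$ has three steps.

1. Every device makes one oracle query, determined by the seed, the board and its own past answers.
2. A selector, which sees the functions, all noise and the seed, posts a set $P_t$ of devices and a symbol from a finite alphabet $\mathcal A$.
3. Every device in $P_t$ posts an arbitrary message computed from its information.

The output $\hat x$ depends on the board and the seed. All maps are measurable, and $\sum_t|P_t|\le U$ always. A protocol is defined for every $d$, with $R,U,\mathcal A$ independent of $d$. It is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ whenever Assumptions 2.1–2.4 hold. It is *oblivious* if the sets $P_t$ depend only on the seed.

Dimension-independent side information, such as losses or norms, is thus free, as it is in the accounting of PPBC. We set

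$$\beta=1-\frac1\nu,\qquad N=\Big(\frac\sigma\varepsilon\Big)^{1/\beta},\qquad \Lambda=\ln(eM),\qquad \mathcal D=M\min\Big\{1,\frac BM\Big\}^{\tau/(2-\tau)} .$$

For $\tau=1$ we have $\mathcal D=\min\{M,B\}$. The trade-off is described by

$$s_*(H)=1+\mathcal D+\frac{\sigma^2}{\varepsilon^2\,H^{2\beta}\min\{H,\Lambda\}^{1-2\beta}}.\tag{3}$$

## 3 Algorithms and Analysis

### 3.1 Motivation

If the momentum of PPBC is set to zero, an epoch moves the model along the average of all gradients computed during it. The strategy determines only where they are evaluated. It is therefore enough to keep these points close together and to approximate the average by a few uploads.

For this we use Maurey's sampling argument (Pisier, 1981). A combination $\sum_u\lambda_uu$ of unit vectors is approximated by $s$ sampled terms with expected error at most $\|\lambda\|_1/\sqrt s$. The task is to represent the average with a small $\|\lambda\|_1$, using vectors that single devices can compute. Throughout, $0/0=0$.

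### 3.2 Partial Participation with Bounded Variance

**Algorithm 1.** Parameters: $K$, $H$, $1\le s\le M$, $r\ge0$. For $k=0,\dots,K-1$:

1. Set $x^{k,0}=x^k$.
2. For $h=0,\dots,H-1$, every device computes $\nabla f_m(x^{k,h},\xi_m^{k,h})$. Any strategy selects at most $C$ devices to upload. The server moves to any $x^{k,h+1}$ with $\|x^{k,h+1}-x^k\|\le r$.
3. Device $m$ forms the average $v_m$ of its $H$ gradients and reports $\|v_m\|$. Let $S=\frac1M\sum_m\|v_m\|$.
4. If $s=M$, collect $g^k=\frac1M\sum_mv_m$. Otherwise draw $m_1,\dots,m_s$ independently with probabilities proportional to $\|v_m\|$, and collect $g^k=\frac Ss\sum_i v_{m_i}/\|v_{m_i}\|$.
5. Set $x^{k+1}=x^k-g^k/L$.

**Description of Algorithm 1.** Step 2 may depend on everything computed so far. One example is a weighted gradient step followed by a projection, with no restriction on the weights. Step 4 replaces full aggregation by norm sampling in the spirit of Chen et al. (2022).

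**Analysis of Algorithm 1.** Let $\mathbb E_k$ denote expectation given the past at the start of epoch $k$, and let $G_k=\|\nabla f(x^k)\|$.

**Lemma 3.1.** *Under Assumptions 2.1, 2.3, 2.4 with $\tau=1$ and $\nu=2$,*
$$\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le2L^2r^2+\frac{2\sigma^2}{MH}+\frac1s\Big[8(1+\delta_1)(G_k^2+L^2r^2)+4\delta_2+\frac{2\sigma^2}H\Big].$$
*The bracket is absent if $s=M$.*

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold with $\tau=1$, $\nu=2$, and let $s\ge16(1+\delta_1)$. For every strategy,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4L\Delta}K+5L^2r^2+\frac{4\sigma^2}{MH}+\frac{8\delta_2}s+\frac{4\sigma^2}{sH}.$$
*If $s=M$, the condition on $s$ and the last two terms can be dropped.*

**Corollary 3.3.** *With at most $C$ uploads in every round, Algorithm 1 makes this average at most $\varepsilon^2$ in*
$$O\Big(\mathcal K\Big(1+\frac{\sigma^2}{M\varepsilon^2}+\frac{\min\{M,B\}}C+\frac{\sigma}{\varepsilon\sqrt C}\Big)\Big)$$
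*rounds. Its number of uploads is bounded by (2).*

### 3.3 Partial Participation with Heavy Tails

Under heavy tails, a device's average may be dominated by one large sample. In a large population, however, some devices receive about $\log M$ large samples, and their uploads are more informative. This resembles multiuser diversity in wireless networks (Knopp and Humblet, 1995). The difficulty is to favor these devices without bias when their distributions are different and unknown.

Let $\ell_{\max}=\max\{1,\lfloor\frac{\beta(1-2\beta)}6\log_2M\rfloor\}$.

**Algorithm 2.** Parameters: $K$, $H$, $1\le s\le M$, $\gamma$, and a divisor $\ell\le\ell_{\max}$ of $H$. Put $a=2\sigma(\ell/H)^\beta$. For $k=0,\dots,K-1$:

1. Device $m$ computes $H$ gradients at $x^k$ and splits them into $\ell$ equal batches with means $v_{m,1},\dots,v_{m,\ell}$. It forms
$$v_m=\frac1\ell\sum_iv_{m,i},\qquad Y_m=\frac1\ell\sum_i\frac{v_{m,i}}{a+\|v_{m,i}\|}.$$
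Its *atoms* are these $\ell+2$ vectors scaled to unit length, with zero vectors discarded.
2. The seed provides a fresh $n\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/n)$ entries, where $n=100M\ell$. Device $m$ reports $\|v_m\|$ and $\Pi u$ for each of its atoms $u$.
3. Let $\mathcal S$ consist of the $s$ devices with the largest $\|v_m\|$, and let $y=\frac1M\sum_{m\notin\mathcal S}v_m$. From the reports, the server computes
$$\hat\lambda\in\arg\min_\lambda\Big\|\Pi\Big(\sum_u\lambda_uu-y\Big)\Big\|+\frac{\|\lambda\|_1}{\sqrt s}.$$
4. Draw atoms $u_1,\dots,u_s$ independently with probabilities proportional to $|\hat\lambda_u|$. With at most $2s$ uploads, collect
$$g^k=\frac1M\sum_{m\in\mathcal S}v_m+\frac{\|\hat\lambda\|_1}s\sum_i\operatorname{sign}(\hat\lambda_{u_i})u_i .$$
5. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$.

**Description of Algorithm 2.** The set $\mathcal S$ takes care of very dissimilar devices. Step 3 is a sketched square-root lasso (Belloni et al., 2011), hence a convex program. Step 5 is normalized SGD, analyzed as in Cutkosky and Mehta (2020) and Hübler et al. (2025).

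**Analysis of Algorithm 2.** The key step shows that the program has a good solution. Fix $x^k$ and put $\mu_m=\nabla f_m(x^k)$.

**Lemma 3.4.** *Let Assumption 2.4 hold, and let $\mathcal I$ be a fixed set of devices with $\|\mu_m\|\le a$. There are random coefficients $\lambda^\circ$ with*
$$\mathbb E\Big\|\sum_u\lambda^\circ_uu-\frac1M\sum_{m\in\mathcal I}\mu_m\Big\|\le\frac{22\sigma}{(MH)^\beta},\qquad \mathbb E\|\lambda^\circ\|_1\le\frac1M\sum_{m\in\mathcal I}\|\mu_m\|+\frac{6a}{\sqrt\ell}.$$

Plain averaging of the batches would give $a\ell^{-\beta}$ in the last term. The lemma recovers the finite-variance rate $a\ell^{-1/2}$. Its coefficients depend on the unknown distributions, but Step 3 competes with them automatically.

**Theorem 3.5.** *Let Assumptions 2.1–2.4 hold. Put $\omega_s=(M/s)^{1/\tau-1}s^{-1/2}$ and $\gamma=\sqrt{2\Delta/(LK)}$. If $s^{-1/2}+\omega_s\sqrt{\delta_1}\le1/128$, then*
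$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|\le\sqrt{\frac{8L\Delta}K}+\frac{456\,\sigma}{(MH)^\beta}+64\,\omega_s\sqrt{\delta_2}+\frac{192\,\sigma}{\sqrt s\,H^\beta\ell^{1/2-\beta}}.$$
*If $s=M$, the condition on $s$ and the last two terms can be dropped.*

From now on, implicit constants depend only on $\nu$ and $\tau$.

**Corollary 3.6.** *For every $H\ge1+N/M$, there is an $\varepsilon$-accurate protocol with $O(\mathcal KH)$ rounds and $O(\mathcal Ks_*(H))$ uploads.*

### 3.4 Lower Bounds

Let $\mathcal K_0,B_0$ be sufficiently large constants. In this subsection, assume $\mathcal K\ge\mathcal K_0$. If $\tau<1$, assume also $B\ge B_0$.

**Theorem 3.7.** *Every $\varepsilon$-accurate protocol satisfies, with $H=R/\mathcal K$,*
$$H\gtrsim1+N/M,\qquad 1+U/\mathcal K\gtrsim s_*(H).$$
*For $\tau=1$, this holds even if accuracy is required only under the second-moment dissimilarity condition of PPBC.*

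Thus Corollary 3.6 is tight whenever $s_*(H)$ exceeds a constant. Under a per-round cap, this proviso disappears.

**Corollary 3.8.** *With at most $C$ uploads per round, the minimax number of rounds is*
$$\Theta\bigg(\mathcal K\Big[1+\frac NM+\frac{\mathcal D}C+\frac{\sigma}{\varepsilon\sqrt C}+\Big(\frac{\sigma^2}{C\varepsilon^2\Lambda^{1-2\beta}}\Big)^{\frac1{1+2\beta}}\Big]\bigg).$$
*In particular, the round bound of Corollary 3.3 is optimal under the assumptions of PPBC.*

**Theorem 3.9.** *Every oblivious $\varepsilon$-accurate protocol satisfies*
$$\frac R{\mathcal K}\Big(1+\frac U{\mathcal K}\Big)\gtrsim\frac N{\Lambda^{1/(2\beta)}}.$$
*If $M\ge2$ and $B\ge B_0$, it also satisfies $U\gtrsim M\mathcal K$, even when $\sigma=0$.*

### 3.5 Discussion

Bound (2) improves (1) by a factor of order at least $\alpha M/C$. When both noise and dissimilarity have second moments, a uniformly sampled cohort with tuned size and batch also reaches the order in Corollary 3.3. In that case, Theorem 3.7 shows that no data-based strategy does better in the worst case.

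With fewer moments, selection matters. For $\tau=1$, $\sigma=0$ and $B=B_0$, we use $O(\mathcal K)$ uploads, while oblivious protocols need $\Omega(M\mathcal K)$. For $\nu=4/3$, $\tau=1$, $B=0$, $C=1$ and $M\asymp N$, we use $O(\varepsilon^{-10/3}\Lambda^{-1/3})$ rounds, while oblivious protocols need $\Omega(\varepsilon^{-4}/\Lambda)$. Once $\Lambda\ge H$, formula (3) takes its bounded-variance value for every $\nu>1$.

Algorithm 2 holds the model fixed within an epoch. Each device reports $O(M\Lambda^2)$ scalars per epoch, so the method is intended for very large $d$. We do not treat strong convexity or unavailable devices, and we report no experiments.

# Appendix

## A General Statements

Write $\|X\|_{L^\nu}=(\mathbb E\|X\|^\nu)^{1/\nu}$. We use three known facts.

**(vBE)** Independent centered vectors satisfy $\mathbb E\|\sum_iX_i\|^\nu\le2\sum_i\mathbb E\|X_i\|^\nu$. The scalar case is due to von Bahr and Esseen (1965). The vector case follows by applying it to $\langle X_i,g\rangle$ and averaging over a standard Gaussian $g$.

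**(Emb)** For a fixed subspace of dimension at most $n/100$, with probability at least $1-2e^{-0.08n}$ all its vectors satisfy $\frac12\|v\|\le\|\Pi v\|\le2\|v\|$ (Davidson and Szarek, 2001, Theorem II.13).

**(Cap)** If $e$ is uniform on the unit sphere of $\mathbb R^D$ and $\|w\|\le1$, then $\mathbb P(\langle e,w\rangle>1/4)\le\exp(-D/32)$ (Ball, 1997, Lemma 2.2).

## B Proofs for Algorithm 1

**Proof of Lemma 3.1.** Write $v_m=b_m+\zeta_m$ with $b_m=\frac1H\sum_h\nabla f_m(x^{k,h})$, and let bars denote averages over $m$. Martingale differences are orthogonal, so $\mathbb E_k\|\zeta_m\|^2\le\sigma^2/H$ and $\mathbb E_k\|\bar\zeta\|^2\le\sigma^2/(MH)$. Smoothness of $f$ gives $\|\bar b-\nabla f(x^k)\|\le Lr$. Hence
$$\mathbb E_k\|\bar v-\nabla f(x^k)\|^2\le2L^2r^2+\frac{2\sigma^2}{MH}.$$
This settles the case $s=M$. Otherwise, given the $v_m$, the vector $g^k$ has mean $\bar v$ and variance at most $S^2/s$. At every inner point $x$, Assumption 2.3 gives
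$$\Big(\frac1M\sum_m\|\nabla f_m(x)\|\Big)^2\le2(1+\delta_1)\|\nabla f(x)\|^2+2\delta_2\le4(1+\delta_1)(G_k^2+L^2r^2)+2\delta_2 .$$
By the triangle inequality, the last bound also holds for $(\frac1M\sum_m\|b_m\|)^2$. Since $S^2\le2(\frac1M\sum_m\|b_m\|)^2+\frac2M\sum_m\|\zeta_m\|^2$, the bracket bounds $\mathbb E_kS^2$. ∎

**Proof of Theorem 3.2.** Smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac{G_k^2}{2L}+\frac{\|g^k-\nabla f(x^k)\|^2}{2L}.$$
By Lemma 3.1, the conditional mean of the last numerator is at most
$$\frac{G_k^2}2+\frac52L^2r^2+\frac{2\sigma^2}{MH}+\frac{4\delta_2}s+\frac{2\sigma^2}{sH},$$
without the last two terms if $s=M$. Sum over $k$ and multiply by $4L/K$. ∎

**Proof of Corollary 3.3.** Take $K=\lceil20\mathcal K\rceil$, $r=\varepsilon/(5L)$, and
$$H=\Big\lceil1+\frac{20\sigma^2}{M\varepsilon^2}+\frac\sigma{\varepsilon\sqrt C}\Big\rceil,\qquad s=\min\Big\{M,\Big\lceil16+40B+\frac{20\sigma^2}{H\varepsilon^2}\Big\rceil\Big\}.$$
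Each term in Theorem 3.2 is at most $\varepsilon^2/5$. An epoch takes $H+\lceil s/C\rceil$ rounds, and $s\lesssim1+\min\{M,B\}+\sigma\sqrt C/\varepsilon$. ∎

## C Proofs for Algorithm 2

Put $\sigma_0=\sigma(MH)^{-\beta}$, so that $a(M\ell)^{-\beta}=2\sigma_0$. By (vBE), for every fixed set $\mathcal I$,
$$\|v_{m,i}-\mu_m\|_{L^\nu}\le a,\qquad\|v_m-\mu_m\|_{L^\nu}\le\frac{2\sigma}{H^\beta}\le a,\qquad\Big\|\frac1M\sum_{m\in\mathcal I}(v_m-\mu_m)\Big\|_{L^\nu}\le2\sigma_0.\tag{4}$$

**Proof of Lemma 3.4.** If $\ell=1$ or $\sigma=0$, represent $\frac1M\sum_{\mathcal I}v_m$ by the atoms of the $v_m$ and use (4). Otherwise fix $m\in\mathcal I$ and drop this index, writing $v_1,\dots,v_\ell$ for its batch means.

*Change of measure.* Define
$$c=a+\mathbb E\|v_1\|\in[a+\|\mu\|,3a],\qquad w_i=\frac{a+\|v_i\|}c,\qquad W=\prod_{i=1}^\ell w_i .$$
Then $\mathbb Ew_i=1$ and $\|w_i\|_{L^\nu}\le(2a+\|\mu\|)/c\le2$. Under the probability measure $d\mathbb Q=W\,d\mathbb P$, the $v_i$ remain independent and identically distributed. The vectors $y_i=v_i/(cw_i)$ have norm at most $1$ and $\mathbb Q$-mean $\mu/c$, and their average is $Y$. Therefore
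$$\mathbb E[cWY]=\mu,\qquad\mathbb E[cW\|Y\|]=c\,\mathbb E_{\mathbb Q}\|Y\|\le\|\mu\|+c/\sqrt\ell.\tag{5}$$

*Unbiased truncation.* Let $\Gamma=4^{\ell/\beta}$. Since $(\nu-1)/\beta=\nu$,
$$\mathbb Q(W>\Gamma)\le\frac{\mathbb EW^\nu}{\Gamma^{\nu-1}}\le2^{-\nu\ell}\le\ell^{-1/2}.$$
Put $\varphi(v)=\mathbb Q(W>\Gamma\mid v_1=v)\in[0,1]$ and
$$Z=cW\mathbf 1_{\{W\le\Gamma\}}Y+\frac1\ell\sum_i\varphi(v_i)v_i .$$
By symmetry,
$$\mathbb E[\varphi(v_i)v_i]=c\,\mathbb E_{\mathbb Q}[\mathbf 1_{\{W>\Gamma\}}y_i]=\mathbb E[cW\mathbf 1_{\{W>\Gamma\}}Y].$$
Hence $\mathbb EZ=\mu$. Also $\mathbb E[\varphi(v_i)\|v_i\|]\le c\,\mathbb Q(W>\Gamma)\le c/\sqrt\ell$. Together with (5), this writes $Z$ as a combination of the device's atoms whose coefficients have expected $\ell_1$-norm at most $\|\mu\|+6a/\sqrt\ell$.

*Concentration.* Let $\lambda^\circ$ represent $\frac1M\sum_{\mathcal I}Z_m$ in this way. The first parts of the $Z_m$ are independent and bounded by $3a\Gamma$. They contribute at most $3a\Gamma/\sqrt M$ to the expected deviation. Since $2\le\ell\le\ell_{\max}$, we have $\Gamma\ell^\beta\le8^{\ell/\beta}\le M^{1/2-\beta}$, so this contribution is at most $3a(M\ell)^{-\beta}$.

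The second parts involve at most $M\ell$ independent vectors $\varphi_m(v_{m,i})v_{m,i}$, each with centered $L^\nu$-norm at most $4a$. By (vBE), they contribute at most $8a(M\ell)^{-\beta}$. The total is $22\sigma_0$. ∎

**Proof of Theorem 3.5.** Condition on the past at the start of epoch $k$, and write $\mu=\nabla f(x^k)$, $G=\|\mu\|$.

*Dissimilar devices.* Let $\mathcal S^*$ consist of the $s$ devices with the largest $d_m=\|\mu_m-\mu\|$. Outside $\mathcal S^*$ we have $d_m^\tau\le\frac1s\sum_id_i^\tau$. This gives Stechkin's inequality $\sum_{m\notin\mathcal S^*}d_m\le s^{1-1/\tau}(\sum_id_i^\tau)^{1/\tau}$. Hence $A=\frac1M\sum_{m\notin\mathcal S^*}\|\mu_m\|$ satisfies
$$\frac A{\sqrt s}\le\frac G{\sqrt s}+\omega_s(\sqrt{\delta_1}G+\sqrt{\delta_2})\le\frac G{128}+\omega_s\sqrt{\delta_2}.\tag{6}$$

*A comparison point.* Split the complement of $\mathcal S^*$ into $\mathcal I$, where $\|\mu_m\|\le a$, and the rest $\mathcal L$. Then
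$$My=\sum_{\mathcal I}v_m+\sum_{\mathcal L}v_m+\sum_{\mathcal S^*\setminus\mathcal S}v_m-\sum_{\mathcal S\setminus\mathcal S^*}v_m .$$
After dividing by $M$, replace the first sum using Lemma 3.4 and represent the others exactly by the atoms of the $v_m$. Call the resulting coefficients $\lambda^*$. By (4), $\mathbb E\|\sum_u\lambda^*_uu-y\|\le24\sigma_0$.

On $\mathcal L$ we have $\mathbb E\|v_m\|\le2\|\mu_m\|$. So the first two sums contribute at most $2A+6a/\sqrt\ell$ to $\mathbb E\|\lambda^*\|_1$. The last two index sets have equal size. By the choice of $\mathcal S$ and Hölder's inequality, they contribute at most
$$\frac2M\mathbb E\sum_{\mathcal S\setminus\mathcal S^*}\|v_m\|\le2A+\frac{2s^\beta}M\mathbb E\Big(\sum_m\|v_m-\mu_m\|^\nu\Big)^{1/\nu}\le2A+4s^\beta\sigma_0 .$$
Let $\Phi(\lambda)=\|\sum_u\lambda_uu-y\|+\|\lambda\|_1/\sqrt s$. Since $\beta\le1/2$,
$$\mathbb E\Phi(\lambda^*)\le28\sigma_0+\frac{4A}{\sqrt s}+\frac{6a}{\sqrt{\ell s}}.\tag{7}$$

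*Sketching and sampling.* The atoms and $y$ lie in the span of the $M\ell$ batch means, which is independent of $\Pi$. Let $E$ be the event in (Emb) for this span, so $\mathbb P(E)\ge7/8$. On $E$, the objective of Step 3 lies between $\Phi/2$ and $2\Phi$. Hence $\Phi(\hat\lambda)\le4\Phi(\lambda^*)$.

Given the data and $\Pi$, the sampled term in Step 4 has mean $\sum_u\hat\lambda_uu$ and variance at most $\|\hat\lambda\|_1^2/s$. So the conditional mean of $\|g^k-\frac1M\sum_mv_m\|$ is at most $\Phi(\hat\lambda)$. By (4), (6) and (7),
$$\mathbb E[\mathbf 1_E\|g^k-\mu\|]\le\frac G8+\epsilon_0,\qquad\epsilon_0=114\sigma_0+16\omega_s\sqrt{\delta_2}+\frac{24a}{\sqrt{\ell s}}.$$
If $s=M$, then $y=0$ and $\hat\lambda=0$, so this holds with $\epsilon_0=2\sigma_0$.

*Descent.* The product $\langle\mu,g^k/\|g^k\|\rangle$ is at least $G-2\|g^k-\mu\|$ and at least $-G$. Use the first bound on $E$ and the second outside it. The mean is then at least $G/2-2\epsilon_0$. Smoothness yields
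$$\mathbb E_kf(x^{k+1})\le f(x^k)-\frac{\gamma G}2+2\gamma\epsilon_0+\frac{L\gamma^2}2 .$$
Summation bounds the average gradient norm by $2\Delta/(\gamma K)+L\gamma+4\epsilon_0$, which is the claim. ∎

**Proof of Corollary 3.6.** Let $c$ be a large constant. Take $K=\lceil c\mathcal K\rceil$, $\ell=\min\{\lceil H\rceil,\ell_{\max}\}$ and $s=\min\{M,\lceil cs_*(H)\rceil\}$. Let the epoch length be the least multiple of $\ell$ above $cH$, and output a uniformly random iterate.

We have $\ell^{1-2\beta}\gtrsim\min\{H,\Lambda\}^{1-2\beta}$. If $s<M$, then $B<M$ and $\omega_s^2B=(\mathcal D/s)^{(2-\tau)/\tau}\le1/c$. So Theorem 3.5 gives accuracy $\varepsilon/2$ for large $c$.

It remains to obtain a finite alphabet. The selector performs the server's computations and posts indices, signs and the scalar $\|\hat\lambda\|_1$. Rounding this scalar to a multiple of $\varepsilon/16$ adds at most $\varepsilon/16$ to $\epsilon_0$.

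Comparison with $\lambda=0$ gives $\|\hat\lambda\|_1\le\sqrt s\|\Pi y\|$. Also $\|\nabla f(x^k)\|\le\bar G:=\sqrt{2L\Delta}+L\gamma K$ always. By Assumptions 2.3 and 2.4, the mean of the scalar is therefore bounded independently of the instance and of $d$. By Markov's inequality, a sufficiently large fixed cap changes the run with probability at most $\varepsilon/(4\bar G)$. Rounding and capping together cost at most $\varepsilon/2$. ∎

## D Proofs of the Lower Bounds

### D.1 Hard instances

Up to constants and the choice of gate, $F$ below is the radial chain of Peng et al. (2026). The switch that leaves only one block perturbed follows Arjevani et al. (2023).

Let $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, and let $e_1,\dots,e_T\in\mathbb R^D$ be unit vectors. Put
$$\rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad z_j=\langle e_j,\rho(x_j)\rangle,\qquad z_0=1 .$$
Fix smooth monotone $\Psi,\chi:\mathbb R\to[0,1]$. Here $\Psi=0$ on $(-\infty,3/8]$ and $\Psi=1$ on $[1/2,\infty)$, while $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[3/8,\infty)$. For vectors with $\sum_mu_{m,j}=0$, define
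$$F=\frac{\|x\|^2}8-\sum_{j=1}^T\Psi(z_{j-1})(1+z_j),\qquad\Theta_j=\Psi(z_{j-1})\prod_{i\ge j}\chi(z_i),$$
$$F_m=F-\sum_{j=1}^T\Theta_j\langle u_{m,j},\rho(x_j)\rangle .$$
The $F_m$ average to $F$. Let $j(x)=1+\max\{i\ge0:z_i>1/4\}$.

**Lemma D.1.** *There are absolute constants $L_0,c_0$ with the following properties.*

1. *$F$ is $L_0$-smooth and $F(0)-\inf F\le2T$.*
2. *If $z_T\le1/2$, then $\|\nabla F\|\ge1/16$.*
3. *At each $x$, either $\nabla F_m=\nabla F$ for all $m$, or $z_T\le1/2$ and one index $j$ satisfies $\|\nabla F_m-\nabla F\|\le c_0\|u_{m,j}\|$ for all $m$.*
4. *If $j(x)=j\le T$, then $\nabla F_m(x)=V_{m,j}(x)+A_j(x)(e_j+u_{m,j})$. The vector $V_{m,j}(x)$ and the linear map $A_j(x)$ involve only $e_i,u_{m,i}$ with $i<j$, and $\|A_j(x)\|\le c_0$.*

*Proof.* (1) Each $z_j$ depends on its own block, with gradient norm at most $1$ and Hessian norm at most $6$. As a function of $z\in[-1,1]^T$, the sum in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule gives smoothness. Each summand lies in $[0,2]$, which gives the gap.

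(2) Take the first $j$ with $z_j\le1/2$. Write $e=e_j$, $z=z_j$, $\rho=\rho(x_j)$ and $n=\sqrt{1+\|x_j\|^2}$, so that $\|\rho\|^2=1-n^{-2}$. Since $\Psi(z_{j-1})=1$ and $\Psi'\ge0$, there is $p\ge1$ with
$$\nabla_jF=-\frac pn(e-z\rho)+\frac n4\rho .$$
Consequently,
$$\langle\nabla_jF,\rho-e\rangle=\frac pn\Big(1-z^2-\frac z{n^2}\Big)+\frac n4\big(1-n^{-2}-z\big).$$
For $0\le z\le1/2$, this is at least $\frac1{4n}+\frac n8-\frac1{4n}\ge\frac18$. For $z<0$, the bound $z^2\le\|\rho\|^2$ shows that it is at least $n^{-3}+(n-1/n)/4$. This is at least $1/8$, by the first term if $n\le2$ and by the second otherwise. Finally, $\|\rho-e\|\le2$.

(3) If $\Theta_j>0$, then $z_{j-1}>3/8$ and $z_i<3/8$ for all $i\ge j$. This holds for at most one $j$. The other $\Theta_i$ are at their minimum, so their gradients vanish. Nonnegativity of $1-\chi$ gives $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$. Also $\sum_i(1-\chi(z_i))\prod_{l\ne i}\chi(z_l)\le1$, with indices ranging over $j,\dots,T$. Hence $\|\nabla\Theta_j\|^2\le\|\Psi'\|_\infty^2+2\|\chi''\|_\infty$. The product rule gives the claim.

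(4) For $i\ge j$ we have $\Psi(z_i)=\Psi'(z_i)=\chi'(z_i)=0$ and $\chi(z_i)=1$. So the data with index at least $j$ enter only through the gradient of $-\Psi(z_{j-1})\langle e_j+u_{m,j},\rho(x_j)\rangle$. This is linear in $e_j+u_{m,j}$, with operator norm at most $1+\|\Psi'\|_\infty$. ∎

Set $\kappa=128\varepsilon$ and
$$f_m(x)=\frac{L_0\kappa^2}LF_m\Big(\frac{Lx}{L_0\kappa}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{2L_0\kappa^2}\Big\rfloor\asymp\mathcal K .$$
Choose $\mathcal K_0$ so that $T\ge16$. Assumptions 2.1 and 2.2 hold, gradients are multiplied by $\kappa$, and $z_T\le1/2$ implies $\|\nabla f\|\ge8\varepsilon$. We describe queries and answers in unscaled coordinates.

Draw the $e_j$ independently and uniformly from the sphere. All vectors $g$ below are independent $\mathcal N(0,I_D/D)$. In round $t$, device $m$ receives $V_{m,j}(x)+A_j(x)o^t_{m,j}$ if $j=j(x)\le T$, and the exact gradient otherwise. We use two families of *observations* $o^t_{m,j}$.

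**Masked family $(k,\eta)$.** Block $j$ has a set of $k$ *holders*, and $\bar g_j$ is the mean of $g_{m,j}$ over them. Holders have
$$o_{m,j}^t=\frac Mk\big(e_j+\eta(g_{m,j}-\bar g_j)\big),$$
and other devices have $o^t_{m,j}=0$. Put $u_{m,j}=o^t_{m,j}-e_j$, so the oracle is exact. The event $\mathcal E$ that all $\|g_{m,j}\|\le2$ has probability tending to $1$ as $D\to\infty$. By Lemma D.1(2,3), the inequality of Assumption 2.3 holds with any exponent $\tau>0$ for which
$$\frac1M\sum_m\|u_{m,j}\|^\tau\le\Big(\frac{\sqrt B}{128c_0}\Big)^\tau\quad\text{for all }j.\tag{8}$$

**Noisy family $(q,\eta)$.** Here $u_{m,j}=0$ and
$$o^t_{m,j}=\frac{b^t_m}q(e_j+\eta g^t_{m,j}),$$
with independent $b_m^t\sim\mathrm{Bernoulli}(q)$. We call $b_m^t=1$ a *success*. The oracle is unbiased, and $\|o^t_{m,j}-e_j\|_{L^\nu}\le3\eta q^{-\beta}$ for $\eta\ge1$. With $c_1=1/(384c_0)$, Assumption 2.4 holds if
$$1\le\eta\le c_1q^\beta\sigma/\varepsilon.\tag{9}$$

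A family is *admissible* if (8) holds on $\mathcal E$, or (9) holds, respectively. The holder sets or the successes form its *pattern*, which is independent of the seed, the $e_j$ and the Gaussians.

### D.2 Progress under arbitrary selection

Treat the output as a query in round $R+1$. For an interval $I$ of rounds, let $I'$ be $I$ without its last round. Let $P(I')$ be the set of devices that upload during $I'$.

Call $I$ *light for block $j$* if $I'$ is empty, or if for every $m$ the set $P(I')\cup\{m\}$

- contains at most $\min\{k/2,\eta^2/128\}$ holders of block $j$, in the masked family;
- has at most $\eta^2/64$ successes during $I'$, in the noisy family.

**Lemma D.2.** *Fix an admissible family. Suppose a rule depending only on the seed, the pattern and the selector's posts partitions $\{1,\dots,R+1\}$ into consecutive intervals $I_1,\dots,I_J$. Suppose $I_j$ is light for block $j$ whenever $j\le\min\{J,T\}$. If $\mathbb EJ\le T/2$ for every $D$, then the protocol is not $\varepsilon$-accurate.*

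*Proof.* Fix the seed and the pattern. Fix also a string of selector posts for which $J\le T$, and run the protocol with this string *forced*. No conditioning on the selector is involved, so the $e_j$ and the Gaussians keep their original law.

Define a truncated run. During $I_j$, it answers queries with $j(x)$ replaced by $1+\max\{i<j:z_i>1/4\}$. Call a query in $I_j$ a *violation* if $z_i>1/4$ for some $i\ge j$. If the truncated run has no violation, induction on rounds shows that it equals the forced run.

Consider a query of device $m$ during $I_j$ in the truncated run. By induction on rounds, it is a function of the random vectors of blocks $i<j$ and of the block-$j$ observations of $P(I_j')\cup\{m\}$ during $I'_j$. For $i>j$ it is independent of $e_i$, so (Cap) applies.

For $i=j$, condition on the earlier blocks. Delete zero and repeated observations, and remove the known factors $M/k$ or $1/q$. If no observation remains, (Cap) applies again. Otherwise, given $e_j$, the remaining $n$ observations are jointly Gaussian with mean $\mathbf 1\otimes e_j$ and covariance $\frac{\eta^2}D\Sigma\otimes I_D$. Here $\Sigma=I_n-\mathbf 1\mathbf 1^\top/k$ in the masked family and $\Sigma=I_n$ in the noisy one. The quantity $\mathbf 1^\top\Sigma^{-1}\mathbf 1$ equals $n/(1-n/k)$ or $n$, respectively. By lightness, it is at most $\eta^2/64$.

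Let $\mathbb P_0$ be the law under which these observations have mean zero and are independent of $e_j$. The likelihood ratio has second moment
$$\exp\big(D\,\mathbf 1^\top\Sigma^{-1}\mathbf 1/\eta^2\big)\le\exp(D/64)$$
under $\mathbb P_0$. By Cauchy–Schwarz and (Cap),
$$\mathbb P(z_j>1/4)\le\exp(D/128)\exp(-D/64)=\exp(-D/128).$$

Take a union bound over queries, indices and all strings. With probability at least
$$1-(2^M|\mathcal A|)^RM(R+1)T\exp(-D/128),$$
every forced run with $J\le T$ outputs a point with $z_T\le1/4$. The real run coincides with the forced run of its own string, however that string was chosen.

Markov's inequality gives $\mathbb P(J\le T)\ge1/2$. So for large $D$, with probability at least $1/4$ the instance satisfies the assumptions and $\|\nabla f(\hat x)\|\ge8\varepsilon$. Some valid instance therefore has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$. ∎

### D.3 Proofs of the theorems

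To *cut* after a round means to end the current interval there.

**Proof of Theorem 3.7.** Put $s=1+\lfloor4U/T\rfloor\lesssim1+U/\mathcal K$.

*Rounds.* Singletons are light. The masked family $(M,0)$ therefore gives $R+1>T/2$, so $H\gtrsim1$.

Next let $q=(\varepsilon/(c_1\sigma))^{1/\beta}$. If $q>1$ or $\sigma=0$, then $N\lesssim1$ and we are done. Otherwise use the noisy family $(q,1)$, and cut after each round containing a success. All intervals are light, and $\mathbb EJ\le1+qMR$. Hence $1+qMR>T/2$, which gives $H\gtrsim N/M$.

*Heterogeneity.* Cut whenever the current interval reaches $s$ uploads. Then $J\le1+U/s\le T/2$ and $|P(I')\cup\{m\}|\le s$. By Lemma D.2, every admissible masked family satisfies
$$s>\min\{k/2,\eta^2/128\}.$$

For $\tau=1$, take $k=M$ and $\eta=\sqrt B/(512c_0)$. On $\mathcal E$ we have $\|u_{m,j}\|\le4\eta$, so (8) holds even with exponent $2$. Thus $s\gtrsim\min\{M,B\}$.

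For $\tau<1$, take $\eta=8\sqrt k$. On $\mathcal E$, holders have $\|o^t_{m,j}\|\le33M/\sqrt k$. Subadditivity of $t\mapsto t^\tau$ gives
$$\frac1M\sum_m\|u_{m,j}\|^\tau\le1+33^\tau k^{1-\tau/2}M^{\tau-1}.\tag{10}$$
Since $\mathcal D^{1-\tau/2}M^{\tau-1}\le B^{\tau/2}$, condition (8) holds for $k=\lfloor c_2\mathcal D\rfloor$ when $c_2$ is small and $B\ge B_0$. If $k<2$, then $\mathcal D\lesssim1$. Otherwise $s>k/2$. In both cases $s\gtrsim\mathcal D$.

*Noise.* Let
$$h=\lceil16(R+1)/T\rceil\lesssim H,\qquad q=\min\{1,\Lambda/h\},\qquad\eta=c_1q^\beta\sigma/\varepsilon .$$
We claim that $3qhs>\eta^2/64$. This is immediate if $\eta<1$, because $qh\ge1$. Otherwise the noisy family $(q,\eta)$ is admissible. Divide the rounds into windows of length $h$, the last possibly shorter. There are at most $T/8$ windows. Cut

- (a) at the end of each window;
- (b) when some device reaches $n_0=\lceil3\Lambda\rceil$ successes in the current interval;
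- (c) when the current interval reaches $s$ uploads.

If device $m$ has $n_m$ successes in a window, that window has at most $\sum_m\lfloor n_m/n_0\rfloor\le\sum_m\exp(n_m-n_0)$ cuts of type (b). The expectation of this is at most $M\exp(2qh-3\Lambda)\le1$. There are at most $U/s\le T/4$ cuts of type (c). Thus $\mathbb EJ\le T/2$.

During any $I'$, each device has at most $\min\{h,3\Lambda\}\le3qh$ successes, and $|P(I')\cup\{m\}|\le s$. If the claim failed, all intervals would be light, contradicting Lemma D.2. Therefore
$$s\gtrsim\frac{\sigma^2q^{2\beta}}{\varepsilon^2qh}=\frac{\sigma^2}{\varepsilon^2h^{2\beta}\min\{h,\Lambda\}^{1-2\beta}}.$$
Since $h\lesssim H$, this and the heterogeneity bound give $s\gtrsim s_*(H)$. ∎

**Proof of Corollary 3.8.** The last term of (3) equals
$$\frac{\sigma^2}{\varepsilon^2}\max\{H^{-1},H^{-2\beta}\Lambda^{2\beta-1}\}.$$
Let $H_*$ be the bracket in the corollary. Then $s_*(H_*)\lesssim CH_*$. Apply Corollary 3.6 with $H_*$, and spread the uploads of each epoch over $\lceil2s/C\rceil$ extra rounds. This gives the upper bound.

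Conversely, $U\le CR$ and Theorem 3.7 imply $H\gtrsim1+N/M$ and $CH\gtrsim s_*(H)$. Solving term by term gives $H\gtrsim H_*$. ∎

**Proof of Theorem 3.9.** The first claim is trivial if $\sigma=0$. Otherwise keep $h$ and the windows above, and set $\eta^2=192\Lambda$ and $q=(\eta\varepsilon/(c_1\sigma))^{1/\beta}$. Suppose $qh\le1$ and $qhU\le T/4$. The noisy family is then admissible.

Use cuts (a) and (b). Also cut after every success of a device that uploads at some time in the current window. The schedule is independent of the successes, so these extra cuts number at most $qhU$ in expectation. Thus $\mathbb EJ\le T/2$. During $I'$, devices of $P(I')$ have no successes, and any other device has at most $3\Lambda=\eta^2/64$. This contradicts Lemma D.2. Hence $qh(1+4U/T)>1$, which gives the first claim.

For the second claim, use the masked family with $k=2$ and $\eta^2=128$. Inequality (10) also holds with exponent $1$, so the family is admissible for $B\ge B_0$. Choose the holder pairs independently and uniformly, with auxiliary pairs for $j>T$. End $I_j$ after the first round in which a holder of block $j$ uploads. These intervals are light.

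At most $4U/M$ intervals contain more than $M/4$ uploads. Given the schedule and the earlier pairs, the first $\lfloor M/4\rfloor$ uploads from the start of $I_j$ include a holder with probability at most $1/2$. Counting the last interval separately, we obtain
$$\mathbb EJ\le1+\frac{4U}M+\frac{\mathbb EJ}2 .$$
Lemma D.2 now gives $2+8U/M>T/2$. Since $T\ge16$, it follows that $U\gtrsim M\mathcal K$. ∎
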